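# ON THE DERIVATIVES WHICH FORCE METRIC REGULARITY OF MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

We replace the invertibility hypothesis in Jourani's metric regularity theorem by a condition on finite sums of values of the derivative. For calm symmetric derivatives with values in a Banach space, and for a class of moduli containing all powers, this condition is necessary and sufficient for every multifunction with that derivative and with complete graph to be regular. For such derivatives in finite dimensions, with remainder $o(t^r)$, $r>1$, a Kronecker-type condition is necessary for the Hölder exponent $1/r$ and sufficient for every smaller exponent.

## 0. INTRODUCTION

Metric regularity (Definition 1.1) bounds the distance to the solutions of an inclusion $y\in F(x)$ by a function of the residual. Since Graves [**11**], the usual way to verify it has been to invert a derivative. Jourani [**14**, Theorem 1.3] did this in linear metric spaces. He assumed that $F$ has complete graph and is strictly approximated by a multifunction $L\circ G$ with remainder $o(\delta(t))$, that the values of $L\circ G$ at scale $t$ fill a ball of radius proportional to $\delta(t)$, and that $\delta^{-1}$ is submultiplicative. He concluded that $F$ is regular with modulus $\delta^{-1}$.

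General criteria for nonlinear regularity, stated in terms of $F$ itself, are due to Borwein and Zhuang [**2**], Ioffe [**12**], and Khanh, Kruger and Thao [**16**]; see also [**4**]. They already dispense with submultiplicativity. Frankowska [**6, 7**] and Frankowska and Quincampoix [**8**] obtain Hölder regularity from variations of size $O(t^r)$, and from their convex hulls when the range space is uniformly smooth. Roubal [**19**] treats variations of several orders at a fixed base point. We know of no earlier description of the derivatives for which the conclusion of Jourani's theorem holds.

Theorem 1.3 gives such a description for calm symmetric derivatives with values in a Banach space. The remainder gauge is arbitrary, and the modulus is subject only to the growth condition $H(\mu)$ below. The sufficiency half uses the classical iteration and contains Jourani's regularity assertion. The converse is proved by constructing a multifunction whose remainders obstruct solvability.

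We then evaluate the criterion, for calm symmetric derivatives with remainder $o(t^r)$, $r>1$, by testing the derivative against the characters $e^{i\langle\xi,\cdot\rangle}$. This gives a condition $(D_{1/r})$ which is necessary for the exponent $1/r$. In finite dimensions it yields every smaller exponent (Theorem 1.5), even though the values of the derivative may be disconnected and much larger than $t^r$. The exponent $1/r$ itself can fail (Example 1.7). It is attained for path-connected derivatives in finite dimensions (Theorem 1.9), and for all derivatives of size $O(t^r)$ exactly when the range space is B-convex (Theorem 1.10).

Throughout, $X$ is a metric space and $Y$ is a real linear space with a translation invariant metric. We write $|y|=d(0,y)$, and $B_Y$ for the closed unit ball. The graph of $F\colon X\rightrightarrows Y$ is $GrF$. A *gauge* is an increasing homeomorphism of $\mathbb R_+$, extended by $+\infty\mapsto+\infty$. The letters $\delta$ and $\mu$ denote gauges, and $A=(A_t)_{0<t\leqslant1}$ is a family of subsets of $Y$. We call $A$ *symmetric* if $A_t=-A_t$ for all $t$.

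DEFINITION 0.1: $A$ is a *strict $\delta$-derivative* of $F$ at $(x_0,y_0)\in GrF$ if each $\varepsilon>0$ admits $\rho\in(0,1]$ with the following property. Whenever $(x,y)\in GrF$, $d(x,x_0)\leqslant\rho$, $|y-y_0|\leqslant\rho$, $t\leqslant\rho$ and $a\in A_t$, there is $(x',y')\in GrF$ with
$$d(x,x')\leqslant t,\qquad |y'-y-a|\leqslant\varepsilon\delta(t).$$

REMARK. Let $L$ be a strict $(G,\delta)$-derivative in the sense of [**14**], where, as assumed there, $G(z)$ lies in the ball of radius $b\,d(0,z)$ for small $z$. Divide the metric of $X$ by $b$. Then the sets $\bigcup_{d(0,z)\leqslant t}L\circ G(z)\cap B_Y$, or any subsets of them, form a strict $\delta$-derivative.

## 1. THE MAIN RESULT

DEFINITION 1.1: $F$ is *regular with modulus $\mu$* around $(x_0,y_0)\in GrF$ if, for some $K>0$ and all $(x,y)$ near $(x_0,y_0)$,
$$d\big(x,F^{-1}(y)\big)\leqslant K\mu\big(d(y,F(x))\big).$$
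Given $\delta$, the family $A$ *forces* $\mu$ if this holds for every metric space $X$ and every $F\colon X\rightrightarrows Y$ with complete graph which has $A$ as a strict $\delta$-derivative at $(x_0,y_0)$.

A *chain* is a finite, possibly empty, sequence of pairs $(t_i,a_i)$ with $a_i\in A_{t_i}$. Its *sum* is $\sum a_i$ and its *length* is $\sum t_i$. Let $S(\tau)$ be the set of sums of chains of length at most $\tau$.

DEFINITION 1.2: $A$ is *additively $(\delta,\mu)$-invertible* if there is $K>0$ such that every sufficiently small $v\ne0$ admits a chain with
$$\Big|v-\sum a_i\Big|\leqslant\frac{|v|}2,\qquad \sum t_i\leqslant K\mu(|v|),\qquad \sum\delta(t_i)\leqslant K|v|.\tag{1.2.1}$$

We shall use two hypotheses.

$H(A)$: $A$ is *calm*, that is, there is $M>0$ such that $|a|\leqslant M(t+\delta(t))$ for all $t$ and all $a\in A_t$.

$H(\mu)$: There is $\theta\in(0,1)$ such that $\mu(\theta s)\leqslant\mu(s)/2$ for all small $s$.

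EXAMPLE. Every power $\mu(s)=s^\alpha$, $\alpha>0$, satisfies $H(\mu)$. Every strict $\delta$-derivative of a single-valued Lipschitz mapping satisfies the inequality in $H(A)$ for small $t$.

THEOREM 1.3. *Assume $H(A)$ and $H(\mu)$.*

(a) *If $A$ is additively $(\delta,\mu)$-invertible, then $A$ forces $\mu$.*

(b) *The converse holds if $Y$ is a Banach space and $A$ is symmetric.*

(c) *The converse also holds, without symmetry, if $Y$ is a Banach space, $\mu=\delta^{-1}$ and $\delta(t)/t$ is nondecreasing.*

PROOF: (a) We concatenate variations, as in [**6**], and iterate, as in [**11, 14, 16**]. Take $K$ from Definition 1.2, and take $\rho$ from Definition 0.1 with $\varepsilon=1/(4K)$. Let $(x,y)\in GrF$ be within $\rho/2$ of $(x_0,y_0)$ in each coordinate, and let $0<s=|v-y|\leqslant s_0$, where $s_0$ is small.

Choose a chain satisfying (1.2.1) for $v-y$, and apply Definition 0.1 to its terms in succession, starting at $(x,y)$. The first coordinate moves by at most $K\mu(s)$, and the second by at most $MK(\mu(s)+s)+s/4$. Both bounds are below $\rho/2$ if $s_0$ is small, so each application is legitimate. We reach $(x',y')\in GrF$ with
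$$d(x,x')\leqslant K\mu(s),\qquad |v-y'|\leqslant 3s/4.\tag{1.3.1}$$

By $H(\mu)$ there is $C$ such that $K\sum_{k\geqslant0}\mu((3/4)^ks)\leqslant C\mu(s)$ for small $s$. Decrease $s_0$ so that $s_0\leqslant\rho/4$ and $C\mu(s_0)\leqslant\rho/4$. Suppose that $d(x,x_0)\leqslant\rho/4$, $|v-y_0|\leqslant\rho/4$, $y\in F(x)$ and $|v-y|\leqslant s_0$. The iterates of (1.3.1) then stay within $\rho/2$ of $(x_0,y_0)$. They either reach a point $(\bar x,v)\in GrF$ or, by completeness, converge to one, and $d(x,\bar x)\leqslant C\mu(|v-y|)$.

This proves the regularity estimate when $d(v,F(x))<s_0$. In the remaining case, for $(x,v)$ close enough to $(x_0,y_0)$,
$$d\big(x,F^{-1}(v)\big)\leqslant d(x,x_0)+C\mu(|v-y_0|)\leqslant C\mu(s_0)\leqslant C\mu\big(d(v,F(x))\big).$$

(b) Fix $K>0$ and $v\neq0$ for which no chain satisfies (1.2.1), and put $s=|v|$. Define
$$\varphi(y)=\inf\left\{\frac{\sum t_i}{K\mu(s)}+\frac{\sum\delta(t_i)}{Ks}+\frac2s\Big|y-\sum a_i\Big|\right\},$$
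the infimum being over all chains. This function is even and subadditive. It satisfies $\varphi(y)\leqslant2|y|/s$, so it is continuous, and $\varphi(v)\geqslant1$. For $0<\lambda\leqslant1/4$ we have $1\leqslant\lfloor1/\lambda\rfloor\varphi(\lambda v)+2\lambda$. Hence
$$\varphi(\lambda v)\geqslant|\lambda|/2\qquad(|\lambda|\leqslant1/4).\tag{1.3.2}$$

Put $b=1/32$ and
$$W_\pm(y)=\min_{|\lambda|\leqslant4b}\{\pm\lambda+4\varphi(y-\lambda v)\},\qquad W=\max(W_+,W_-).$$
Then $|W(y)-W(y')|\leqslant4\varphi(y-y')$ and $W(0)\leqslant0$, while (1.3.2) gives $W(bv)\geqslant b$. We claim that for all $y\in Y$ and $h\geqslant0$ there is $z$ with
$$|z-y|\leqslant hs,\qquad W(z)\geqslant\min\{b,\,W(y)+h\}.\tag{1.3.3}$$

By repetition it is enough to treat $h\leqslant b$. Suppose that $W(y)=W_+(y)$ and take $z=y+hv$. If $W(z)\geqslant b$, we are done. Otherwise let $\lambda_\pm$ realise the minima $W_\pm(z)$. Then $\lambda_+<b$ and $\lambda_->-b$, and by (1.3.2)
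$$2|\lambda_+-\lambda_-|\leqslant4\varphi(z-\lambda_+v)+4\varphi(z-\lambda_-v)<2b+|\lambda_+-\lambda_-|.$$
Thus $|\lambda_+-\lambda_-|<2b$ and $|\lambda_\pm|<3b$. Consequently $\lambda_+-h$ is admissible in the definition of $W_+(y)$, which gives $W(y)\leqslant W_+(z)-h\leqslant W(z)-h$. If $W(y)=W_-(y)$, use $z=y-hv$ and $\lambda_-+h$ instead. This proves (1.3.3).

Now set $R=bK\mu(s)/4$ and
$$\Phi(x)=\{y: W(y)\geqslant b(1-x/R)\}\quad(0\leqslant x<R),\qquad\Phi(R)=Y.$$
The graph of $\Phi$ is closed, $bv\in\Phi(0)$, and $0\notin\Phi(x)$ for $x<R$. Let $y\in\Phi(x)$ and $a\in A_t$. If $x+t\geqslant R$, then $y+a\in\Phi(R)$ and $R-x\leqslant t$. If $x+t<R$, the one-term chain $(t,a)$ gives
$$W(y+a)\geqslant W(y)-4\varphi(a)\geqslant b\Big(1-\frac{x+t}R\Big)-\frac{4\delta(t)}{Ks}.$$
By (1.3.3), some point of $\Phi(x+t)$ is then within $4\delta(t)/K$ of $y+a$. So $\Phi$ meets the requirement of Definition 0.1 at every point of its graph, with $\varepsilon=4/K$.

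Suppose that $A$ is not additively $(\delta,\mu)$-invertible. For each $j\geqslant1$ we can carry out this construction with $K=j$ and a vector $v_j$ so small that $R_j\leqslant4^{-j}$. Put $x_j=2\cdot4^{-j}$, and define $F\colon\mathbb R\rightrightarrows Y$ by
$$F(0)=Y,\qquad F(x_j+x)=\Phi_j(x)\quad(0\leqslant x\leqslant R_j),$$
with empty values elsewhere. Its graph is closed, hence complete. Since $4/j\to0$, the family $A$ is a strict $\delta$-derivative of $F$ at $(0,0)$. However,
$$d\big(x_j,F^{-1}(0)\big)\geqslant R_j=\frac{j\,\mu(|v_j|)}{128},\qquad d(0,F(x_j))\leqslant|v_j|.$$
Thus $A$ does not force $\mu$.

(c) Let $GrF$ be the closure of $\{(x,y):x\geqslant0,\ y\in S(x)\}$ in $\mathbb R\times Y$. Then $y+A_t\subset F(x+t)$ whenever $y\in F(x)$, so $A$ is a strict $\delta$-derivative of $F$ at $(0,0)$. If $A$ forces $\mu$, then $d(0,F^{-1}(v))\leqslant K\mu(|v|)$ for small $v\ne0$. Hence $v$ lies in the closure of $S(2K\mu(|v|))$. Choose $k$ with $2^k\geqslant2K$. For small $v$, superadditivity of $\delta$ and $H(\mu)$ show that every chain of length at most $2K\mu(|v|)$ satisfies
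$$\sum\delta(t_i)\leqslant\delta\big(2^k\mu(|v|)\big)\leqslant\theta^{-k}|v|.$$
This gives (1.2.1) with a larger constant. ∎

REMARKS. (1) Under the hypotheses of [**14**, Theorems 1.3 and 1.4], the balls $A_t=\{a:|a|\leqslant\delta(t)/a_0\}$ form a calm strict $\delta$-derivative, where $a_0$ is the invertibility constant of $L\circ G$. Submultiplicativity of $\mu=\delta^{-1}$ gives $H(\mu)$, and it shows that the one-term chain $(\mu(a_0|v|),v)$ satisfies (1.2.1). So (a) contains the regularity assertions of both theorems.

(2) If $\delta(t)=t^r$ and $\mu(s)=s^{1/r}$ with $r\geqslant1$, the third inequality in (1.2.1) follows from the second, after a change of $K$.

From now on **$Y$ is a nonzero Banach space, $\delta(t)=t^r$ with $r>1$, and $A$ is calm and symmetric**. Enlarging $M$, we have $|a|\leqslant Mt$ on $A_t$, with $M\geqslant1$.

A bounded linear operator between Banach spaces is onto exactly when its adjoint is bounded below. To obtain an analogue for $A$, put
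$$\Lambda(\xi)=\sup\left\{\frac{|e^{i\langle\xi,a\rangle}-1|}{t}:\ 0<t\leqslant1,\ a\in A_t\right\},\qquad\xi\in Y^*,$$
with $\sup\emptyset=0$, and consider for $\kappa>0$ the following condition.

$(D_\kappa)$: There is $c\in(0,1]$ such that $\Lambda(\xi)\geqslant c|\xi|^\kappa$ whenever $|\xi|$ is large enough.

LEMMA 1.4. *If $A$ forces $s^\kappa$, then $(D_\kappa)$ holds.*

PROOF: For large $|\xi|$ choose $v$ with $|v|=1/|\xi|$ and $\langle\xi,v\rangle\geqslant3/4$. By Theorem 1.3(b) there is a chain of length at most $K|\xi|^{-\kappa}$ whose sum $w$ satisfies $1/4\leqslant\langle\xi,w\rangle\leqslant3/2$. Therefore
$$\tfrac15\leqslant|e^{i\langle\xi,w\rangle}-1|\leqslant\sum_j|e^{i\langle\xi,a_j\rangle}-1|\leqslant K|\xi|^{-\kappa}\Lambda(\xi).\qquad∎$$

The next theorem is in the spirit of Kronecker's approximation theorem, the transference theorems for lattices [**1**], and the Fefferman–Phong description of subellipticity by inclusions of balls [**5**]. Its proof adapts Bogolyubov's fourfold convolution argument (see [**20**, Chapter 4]) at a scale of bounded doubling, found by the usual pigeonhole argument.

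THEOREM 1.5. *If $\dim Y<\infty$ and $(D_{1/r})$ holds, then $A$ forces $s^\alpha$ for every $\alpha\in(0,1/r)$.*

PROOF: We may take $Y=\mathbb R^m$ with the Euclidean norm. Put $\beta=(1-\alpha)/(r-1)$, so that $\beta>1/r$. Let $s=|v|>0$ be small. All constants below are independent of $v$. The function
$$\psi(y)=\inf\{u+|y-w|/s:\ u\geqslant0,\ w\in S(u)\}$$
is even and subadditive, with $|y|/M\leqslant\psi(y)\leqslant|y|/s$ and $\psi(a)\leqslant t$ for $a\in A_t$. Hence the increasing function $V(\tau)=\int e^{-\psi(y)/\tau}dy$ satisfies
$$c_m(s\tau)^m\leqslant V(\tau)\leqslant c_m(M\tau)^m,\qquad c_m=\int e^{-|y|}dy.$$

Let $J$ be the largest integer with $4^Js^\beta\leqslant s^{1/r}$. It is comparable to $\log(1/s)$. Thus, for some constant $E\geqslant1$,
$$V(4^Js^\beta)/V(s^\beta)\leqslant(4^JM/s)^m\leqslant E^J.$$
One of the $J$ successive ratios is at most $E$, so there is $\tau$ with
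$$s^\beta\leqslant\tau\leqslant s^{1/r},\qquad V(2\tau)\leqslant E\,V(\tau/2).\tag{1.5.1}$$

Write $V=V(\tau)$, and put $g=e^{-\psi/\tau}/V$ and $p=g*g*g*g$. Since $\psi(z)+\psi(y-z)\leqslant\psi(y)+2\psi(z)$, we have $g*g\geqslant g\,V(\tau/2)/V\geqslant g/E$. Therefore
$$p(0)=\|g*g\|_2^2\geqslant E^{-2}\|g\|_2^2\geqslant E^{-3}/V.\tag{1.5.2}$$
The function $h=e^{-\psi/(2\tau)}/V$ has $\|h\|_1\leqslant E$ and $\|h\|_\infty\leqslant1/V$. Subadditivity of $\psi$ gives
$$p(y)\leqslant e^{-\psi(y)/(2\tau)}(h*h*h*h)(y)\leqslant E^3e^{-\psi(y)/(2\tau)}/V.\tag{1.5.3}$$

The inequality $|e^{-u}-e^{-u'}|\leqslant|u-u'|(e^{-u}+e^{-u'})/2$ shows that $\|g(\cdot-a)-g\|_1\leqslant t/\tau$ for $a\in A_t$. So the Fourier transform $\hat g(\xi)=\int g(y)e^{i\langle\xi,y\rangle}dy$, which is real, satisfies $|\hat g(\xi)|\Lambda(\xi)\leqslant1/\tau$.

Put $\sigma=(c\tau/(3E))^r\leqslant s$. By $(D_{1/r})$ we have $|\hat g(\xi)|\leqslant1/(3E)$ for $|\xi|\geqslant1/\sigma$. Plancherel's theorem and (1.5.2) yield
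$$\int_{|\xi|\geqslant1/\sigma}\hat g^4\leqslant\frac1{9E^2}\int\hat g^2\leqslant\frac19\int\hat g^4.$$
If $|y|\leqslant\sigma$, then $\cos\langle\xi,y\rangle\geqslant1/2$ for $|\xi|\leqslant1/\sigma$, and so
$$p(y)=(2\pi)^{-m}\int\hat g(\xi)^4\cos\langle\xi,y\rangle\,d\xi\geqslant\Big(\frac12\cdot\frac89-\frac19\Big)p(0)=\frac{p(0)}3.$$
Comparison with (1.5.2) and (1.5.3) gives $\psi(y)<C\tau$ for $|y|\leqslant\sigma$, where $C=1+2\log(3E^6)$.

Finally let $k=\lceil s/\sigma\rceil=O(s\tau^{-r})$. Since $\psi(v/k)<C\tau$, there is a chain of length at most $C\tau$ whose sum $w$ satisfies $|v/k-w|\leqslant C\tau s$. Repeat it $k$ times. By (1.5.1), the resulting chain satisfies
$$\sum t_i\leqslant Ck\tau=O(s\tau^{1-r})=O(s^\alpha),\qquad\sum t_i^r\leqslant k(C\tau)^r=O(s).$$
Moreover $|v-kw|\leqslant Ck\tau s=O(s^{1+\alpha})$, which is at most $s/2$ for small $s$. Theorem 1.3(a) applies. ∎

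COROLLARY 1.6. *Let $\dim Y<\infty$, and suppose that*
$$\kappa(A):=\liminf_{|\xi|\to\infty}\frac{\log\Lambda(\xi)}{\log|\xi|}>\frac1r.$$
*Then $A$ forces $s^\alpha$ for all $\alpha\in(0,\kappa(A))$ and for no $\alpha>\kappa(A)$.*

PROOF: Since $\Lambda(\xi)\leqslant M|\xi|$, we have $\kappa(A)\leqslant1$. Given $\alpha<\kappa(A)$, choose $r'\in(1,r]$ with $\alpha<1/r'<\kappa(A)$. A strict $t^r$-derivative is a strict $t^{r'}$-derivative, so Theorem 1.5 applies with $r'$. The last assertion follows from Lemma 1.4. ∎

EXAMPLE 1.7. *For every $r>1$ there is a calm symmetric family in $Y=\mathbb R$ which satisfies $(D_{1/r})$ but does not force $s^{1/r}$.*

PROOF: For small $t>0$ put
$$H=t^{(1-r)/2},\qquad n=\lceil5\log H\rceil,\qquad N=\Big\lfloor\frac{\log H}{2\log\log H}\Big\rfloor.$$
There are $b_1,\dots,b_n\in[0,H]$ such that:

(i) for each $\zeta\in[N^{-r},1]$, some $l$ satisfies $|e^{i\zeta b_l}-1|\geqslant1$;

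(ii) $|\sum k_lb_l|>6N$ for all $k\in\mathbb Z^n$ with $0<\sum|k_l|\leqslant N$.

Indeed, choose the $b_l$ independently and uniformly. For fixed $\zeta\in[N^{-r},1]$ and small $t$, the event $\cos(\zeta b_l)\leqslant0$ has probability at least $1/3$, because $N^{-r}H\to\infty$. Using a $1/(4H)$-net of at most $5H$ values of $\zeta$, we see that (i) fails with probability at most $5H(2/3)^n$. Condition (ii) fails with probability at most $(2n+1)^N\cdot12N/H=H^{-1/2+o(1)}$. Both bounds tend to zero with $t$.

Make this choice for a sequence $t_j\to0$ with $t_{j+1}\leqslant t_j^2$, such that the intervals $[t_j,N_jt_j]$ are disjoint and lie in $(0,1]$. Put $A_u=\{0\}$ if $u$ lies in some $(t_j,N_jt_j]$, and $A_u=[-u^r,u^r]$ otherwise. Then add to $A_{t_j}$ the points $\pm t_j^rb_l$ of stage $j$. This family is calm and symmetric.

For large $|\xi|$ let $u=|\xi|^{-1/r}$. If $u\in(t_j,N_jt_j]$, then (i) gives $\Lambda(\xi)\geqslant1/t_j\geqslant1/u$. Otherwise $u^r\in A_u$ gives $\Lambda(\xi)\geqslant|e^i-1|/u$. So $(D_{1/r})$ holds.

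A chain of length at most $N_jt_j$ uses at most $N_j$ of the points added at stage $j$. Each of its other terms $(u,a)$ satisfies $|a|\leqslant ut_j^{r-1}$; for points added at later stages this follows from $t_{j+1}\leqslant t_j^2$. These other terms contribute at most $N_jt_j^r$ in absolute value. By (ii), the sum of the chain is at distance at least $2N_jt_j^r>v_j/2$ from $v_j=3N_jt_j^r$. Since $v_j\to0$ and $N_jt_j/v_j^{1/r}\to\infty$, Theorem 1.3(b) completes the proof. ∎

We turn to two situations in which no loss occurs. Both rest on the following lemma.

LEMMA 1.8. *Assume $(D_{1/r})$. If $\sigma>0$ is small and $\tau=4\sigma^{1/r}/c$, then $\sigma B_Y\subset\overline{\mathrm{co}}\,S(\tau)$.*

PROOF: Let $f\in Y^*$ have norm one. Since $\Lambda(f/\sigma)\geqslant4/\tau$, there are $t$ and $a\in A_t$ with $\min\{2,|f(a)|/\sigma\}\geqslant2t/\tau$. Thus $t\leqslant\tau$, and $f$ is at least $\sigma$ at one of the points $\pm\lfloor\tau/t\rfloor a\in S(\tau)$. The separation theorem gives the inclusion. ∎

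The fixed point argument in the next proof is of a kind familiar from the study of arcwise connected subgroups [**10**].

THEOREM 1.9. *Let $\dim Y<\infty$, and let each $A_t$ be path-connected and contain $0$. Then $A$ forces $s^{1/r}$ if and only if $(D_{1/r})$ holds.*

PROOF: Necessity is Lemma 1.4. For sufficiency let $m=\dim Y$, let $\sigma=|v|>0$ be small, and take $\tau$ from Lemma 1.8. The set $S(\tau)$ is bounded, symmetric and path-connected, contains $0$, and spans $Y$.

Choose $w_1,\dots,w_m\in S(\tau)$ whose determinant has at least half the supremal absolute value, and identify $Y$ with $\mathbb R^m$ through this basis. By Cramer's rule, $\overline{\mathrm{co}}\,S(\tau)\subset[-2,2]^m$. In particular $\|v\|_\infty\leqslant2$.

Let $\gamma_l\colon[0,1]\to S(\tau)$ be a path from $0$ to $w_l$. The map
$$\Gamma(u)=\sum_{l=1}^m\big(\lfloor u_l\rfloor w_l+\gamma_l(u_l-\lfloor u_l\rfloor)\big)$$
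is continuous on $\mathbb R^m$, and $\|\Gamma(u)-u\|_\infty\leqslant3m$. By Brouwer's theorem, $u\mapsto v+u-\Gamma(u)$ has a fixed point in the cube $\|u\|_\infty\leqslant3m+2$. Hence $v=\Gamma(u)\in S(m(3m+3)\tau)$. Theorem 1.3(a) and Remark (2) apply. ∎

EXAMPLE. Let $m\geqslant2$, $r=2m-1$, $P(u)=(u,u^3,\dots,u^{2m-1})$ and $A_t=P([-t,t])$. This is a strict $t^r$-derivative of $x\mapsto\sum_nP(x_n)$ on $\ell_1$, as one sees by changing a remote coordinate. Equivalence of norms on polynomials gives $\max_{a\in A_t}\langle\xi,a\rangle\geqslant c't^r|\xi|$. So the value $1$ is attained for $t=(c'|\xi|)^{-1/r}$, and $(D_{1/r})$ holds. Thus $A$ forces $s^{1/r}$. Yet its values lie on a curve, and the convex hull of those of size $O(t^r)$ contains no ball of radius comparable to $t^r$.

A Banach space is *B-convex* if it does not contain almost isometric copies of $\ell_1^n$ for all $n$. We use two classical facts. First, $Y$ is B-convex if and only if $Y^*$ is [**9**]. Second, $Y$ is B-convex if and only if it has some type $q>1$ [**17**], that is, for some $T$, all finite sequences $(y_l)$ and independent random signs $\epsilon_l$,
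$$\mathbb E\Big|\sum\epsilon_ly_l\Big|\leqslant T\Big(\sum|y_l|^q\Big)^{1/q}.$$

The positive half of the next theorem uses Maurey's sampling argument [**18**]. Related properties of B-convex spaces were found by Bruck [**3**], Kalton [**15**] and Vershynin [**21**]. The $N$-element subsets of $\{1,\dots,2N\}$ serve a similar purpose in Ivanov's work on Helly's theorem [**13**].

THEOREM 1.10. *Consider symmetric families which satisfy $(D_{1/r})$ and $A_t\subset Mt^rB_Y$ for some $M$ and all $t$. If $Y$ is B-convex, each of them forces $s^{1/r}$. If $Y$ is not B-convex, one of them forces no modulus $s^\alpha$, $\alpha>0$.*

PROOF: Let $Y$ have type $q>1$. In Lemma 1.8 we now have $S(\tau)\subset M'\sigma B_Y$, where $M'=M(4/c)^r$. Fix $N$ with $2TM'N^{1/q}\leqslant N/4$. For small $v\ne0$ put $\sigma=|v|/N$, and choose $w\in\mathrm{co}\,S(\tau)$ with $|v-Nw|\leqslant|v|/4$.

Take independent, finitely valued random points $w_1,\dots,w_N$ of $S(\tau)$ with mean $w$. Symmetrisation gives
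$$\mathbb E\Big|\sum w_l-Nw\Big|\leqslant2TM'\sigma N^{1/q}\leqslant|v|/4.$$
So some point of $S(N\tau)$ is within $|v|/2$ of $v$. Theorem 1.3(a) and Remark (2) apply.

Now suppose that $Y$ is not B-convex. Start with $\tau_1=1$. Given $\tau_j$, choose successively $s>0$, $\tau_{j+1}\in(0,\tau_j/2]$ and an integer $N$ with
$$(2s)^{1/j}\leqslant\tau_j/j,\qquad7\tau_j\tau_{j+1}^{r-1}\leqslant s/8,\qquad N\geqslant\tau_j/\tau_{j+1}.$$
Let $\mathcal J$ be the set of $N$-element subsets of $\{1,\dots,2N\}$. Since $Y^*$ is not B-convex, there are $f_J\in B_{Y^*}$, $J\in\mathcal J$, with $|\sum c_Jf_J|\geqslant\frac34\sum|c_J|$ for all real $c_J$. Define $Q\colon Y\to\ell_\infty(\mathcal J)$ by $Qy=(f_J(y))_J$. By separation in this finite-dimensional space, each $g$ has a preimage of norm at most $\frac32\|g\|_\infty$.

Let $P_j$ be the set of $a\in7B_Y$ for which there is an index $l\in\{1,\dots,2N\}$ with $f_J(a)=0$ for all $J\ni l$. We show that $B_Y\subset\mathrm{co}\,P_j$. Given $y\in B_Y$, put $g_l(J)=0$ if $l\in J$, and $g_l(J)=2f_J(y)$ otherwise. The average of the $g_l$ is $Qy$. Choose $w_l\in3B_Y$ with $Qw_l=g_l$, and let $\bar w$ be their average. Then the points $w_l+y-\bar w$ lie in $P_j$ and have average $y$.

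Put $A_t=t^rP_j$ for $\tau_{j+1}<t\leqslant\tau_j$. If $7t^r|\xi|=1$, some $a\in A_t$ satisfies $1/8\leqslant\langle\xi,a\rangle\leqslant1$. This proves $(D_{1/r})$.

At stage $j$ choose $v_j$ with $|v_j|\leqslant3s/2$ and $f_J(v_j)=s$ for all $J$. Let $w$ be the sum of a chain of length at most $\tau_j$. At most $N$ of its terms have $t_i>\tau_{j+1}$. Some $J\in\mathcal J$ contains an index $l$ for each of these, so $f_J$ vanishes on all of them. The remaining terms have total norm at most $s/8$. Hence
$$|v_j-w|\geqslant7s/8>|v_j|/2.$$
Since $v_j\to0$, and $\tau_j\geqslant j|v_j|^\alpha$ for $j\geqslant1/\alpha$, Theorem 1.3(b) shows that $A$ does not force $s^\alpha$. ∎

REMARKS. (3) Symmetry cannot be omitted from Theorems 1.5, 1.9 and 1.10. The family $A_t=[0,t^r]$ satisfies $(D_{1/r})$ and is a strict $t^r$-derivative of the constant multifunction $F(x)=\mathbb R_+$ at $(0,0)$.

(4) Theorems 1.5 and 1.9 fail in $Y=L_2[0,1]$. Let $A_t$ consist of the functions of norm at most $t$ which vanish outside a set of measure at most $t$. These sets are symmetric and star-shaped. Splitting $[0,1]$ into $\lceil1/t\rceil$ equal intervals gives $\sup_{a\in A_t}\langle\xi,a\rangle\geqslant t^{3/2}|\xi|/\sqrt2$, so $(D_{2/3})$ holds. But every nonzero constant function $v$ is at distance at least $|v|/\sqrt2$ from $S(1/2)$. By Theorem 1.3(b), no power modulus is forced.
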